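# Abstract Argumentation and the Indecisive Rational Man: How Many Extensions Does Reference Independence Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kampik and Nieves derived *weak reference independence* from a model of economic rationality. Of the argumentation semantics they examined, only naive and CF2 semantics satisfy this principle, and both can return exponentially many extensions. We ask how few extensions a weakly reference independent semantics can return on frameworks with $n$ arguments. We consider conflict-free semantics that always have an extension, and we allow them to break ties by the names of arguments. If unattacked arguments must be credulously accepted, then $\lfloor n/2\rfloor+1$ extensions are necessary for infinitely many $n$. This bound is exact: we construct such a semantics that never exceeds it. Three more extensions suffice to make every extension include the grounded extension. If the semantics must be directional and select among the CF2 extensions, then $n-o(n)$ extensions are necessary in the worst case, and $n$ suffice. Without reference independence, one extension suffices in each of these settings.

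## 1. Introduction

An agent that makes decisions by abstract argumentation [8] eventually has to commit to one extension. Kampik and Nieves [10] ask when such commitments remain consistent as new arguments arrive. Their principle of *weak reference independence* says that if no new argument is accepted in any extension, then every old extension must remain available. They show that naive and CF2 semantics satisfy the principle, whereas the other semantics in their study violate it.

These positive results leave the agent with a large choice. On $n/3$ disjoint three-cycles, both semantics return $3^{n/3}$ extensions. The ideal in [10] is a single extension. It is therefore natural to ask how many extensions can be discarded without losing the principle.

An example shows that there is a limit. Suppose that $a$ attacks $b$, $b$ attacks $c$, and $c$ attacks $a$, and that an agent breaks the tie by declaring $\{a\}$ the only extension. Before $b$ was put forward, $c$ was unattacked, so $\{c\}$ should have been an extension. Since $b$ is not accepted, its arrival must not remove this option. Hence the agent needs a second extension.

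This paper shows that the same effect forces linearly many extensions, however ties are broken. For conflict-free semantics that always return an extension, it makes the following contributions.

1. It proves that a weakly reference independent semantics that credulously accepts unattacked arguments has, for infinitely many $n$, at least $\lfloor n/2\rfloor+1$ extensions on some framework with $n$ arguments (Proposition 1).
2. It constructs such a semantics with at most $\lfloor n/2\rfloor+1$ extensions on every framework (Proposition 2). A variant has at most $\lfloor n/2\rfloor+4$ extensions, all of which include the grounded extension (Proposition 3).
3. It proves that a directional, weakly reference independent refinement of CF2 semantics has at least $n-o(n)$ extensions in the worst case, for all $n$ (Proposition 4).
4. It constructs such a refinement with at most $n$ extensions, which can be listed in polynomial time (Proposition 5).

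The constructions use a fixed order on the names of arguments. The lower bounds hold for every way of using names.

Section 2 collects definitions, and Section 3 develops the counting argument behind both lower bounds. Section 4 proves the results on unattacked arguments, and Section 5 those on CF2 semantics. Section 6 relates them to earlier work, in particular on tournament solutions. Section 7 lists open questions.

## 2. Theoretical Background

### 2.1 Abstract Argumentation

Arguments are drawn from a countably infinite universe, which we identify with the natural numbers. An *argumentation framework* is a pair $AF=(AR,Attacks)$, where $AR$ is a finite, possibly empty set of arguments and $Attacks\subseteq AR\times AR$. We write $AF{\downarrow}_Y$ for the restriction of $AF$ to $Y\subseteq AR$, and $E^+$ for the set of arguments attacked by members of $E$. A set $U$ is *unattacked* if no argument outside $U$ attacks a member of $U$. An argument is *unattacked* if it has no attacker.

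A set is *conflict-free* if there is no attack within it, and *naive* if it is maximal with this property. A set $E$ *defends* an argument if all attackers of that argument lie in $E^+$. The *grounded extension* is the least set that contains every argument it defends. It is conflict-free and is obtained by iterating defense from the empty set [8].

A set of arguments without self-attacks is *semicomplete* if there is an attack between any two of its members. It is a *tournament* if there is exactly one. In a tournament, conflict-free sets have at most one member.

**Definition 1 (Argumentation Semantics).** In this paper, a *semantics* $\sigma$ assigns to every framework a nonempty family of conflict-free sets, called its *extensions*. Invariance under renaming of arguments is not required.

When $AF$ is clear from the context, we write $\sigma(Y)$ for $\sigma(AF{\downarrow}_Y)$ and put $Cr(Y)=\bigcup_{E\in\sigma(Y)}E$. The members of $Cr(Y)$ are *credulously accepted* in $Y$. We call the other members of $Y$ *rejected* in $Y$.

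**Definition 2 (CF2 Semantics [2]).** For $E,P\subseteq AR$, let $P_E=P\setminus(E\setminus P)^+$. If $AF$ has at most one strongly connected component (SCC), its CF2 extensions are its naive sets. Otherwise, $E$ is a CF2 extension iff $E\cap C\in\sigma_{CF2}(C_E)$ for every SCC $C$.

All CF2 extensions are naive sets [2].

**Definition 3 (Principles).** A semantics $\sigma$:

- *respects unattacked arguments* iff every unattacked argument belongs to at least one extension;
- is *naive-based* iff all its extensions are naive sets;
- is *directional* [1] iff $\sigma(U)=\{E\cap U\mid E\in\sigma(AR)\}$ for every framework and every unattacked set $U$;
- is a *refinement of CF2* iff $\sigma(AF)\subseteq\sigma_{CF2}(AF)$ for every $AF$.

A directional naive-based semantics respects unattacked arguments, as one sees by taking $U=\{a\}$ for an unattacked argument $a$.

### 2.2 Reference Independence and the Number of Extensions

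A framework $AF'$ is a *normal expansion* of $AF$ iff $AF$ is a restriction of $AF'$ [4].

**Definition 4 (Weak Reference Independence [10]).** A semantics $\sigma$ is *weakly reference independent* iff for every $AF=(AR,Attacks)$, every normal expansion $AF'$ of $AF$, and every $E\in\sigma(AF)$, there is $E'\in\sigma(AF')$ with $E'\not\subseteq AR$ or $E'=E$.

We use the principle in the following form.

**Lemma 1 (Deletion Form).** *A semantics $\sigma$ is weakly reference independent iff, in every framework,*
$$Cr(AR)\subseteq Y\subseteq AR\quad\text{implies}\quad\sigma(Y)\subseteq\sigma(AR).$$

*Proof.* Apply Definition 4 to $AF{\downarrow}_Y$ and its normal expansion $AF$. If $Cr(AR)\not\subseteq Y$, some extension of $AF$ satisfies the first alternative. Otherwise none does, and the requirement becomes $\sigma(Y)\subseteq\sigma(AR)$. ∎

**Definition 5 (Worst-Case Number of Extensions).** $N_\sigma(n)$ is the maximum of $|\sigma(AF)|$ over all frameworks with at most $n$ arguments.

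Tie-breaking matters for this quantity. On disjoint three-cycles, automorphisms carry any naive set to any other. A naive-based semantics that ignores names must therefore return all $3^{n/3}$ of them.

### 2.3 Splitting CF2 Semantics

We need to evaluate CF2 semantics in two stages. Decompositions of this kind are well known (see, e.g., [3, 14]), and we include a proof of the version we use.

**Lemma 2 (Splitting).** *Let $U$ be an unattacked set. Then $E\in\sigma_{CF2}(AR)$ iff*
$$E\cap U\in\sigma_{CF2}(U)\quad\text{and}\quad E\setminus U\in\sigma_{CF2}\big(AR\setminus(U\cup(E\cap U)^+)\big).$$
*In particular, every CF2 extension contains all unattacked arguments.*

*Proof.* Both sides imply that $E$ is conflict-free, so we assume this. We show by induction on $|AR|$ that, for any partition of $AR$ into unions of SCCs, $E$ is a CF2 extension iff $E\cap P\in\sigma_{CF2}(P_E)$ for every block $P$. The lemma is the case of the blocks $U$ and $AR\setminus U$.

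With at most one block, there is nothing to prove. Otherwise, fix a block $P$. The nonempty sets $C\cap P_E$, for SCCs $C\subseteq P$, partition $P_E$ into unions of SCCs of $AF{\downarrow}_{P_E}$. Removing from $C\cap P_E$ the arguments attacked by $(E\cap P)\setminus C$ leaves $C_E$. If $C\cap P_E$ is empty, so are $C_E$ and $E\cap C$.

By induction, $E\cap P\in\sigma_{CF2}(P_E)$ iff $E\cap C\in\sigma_{CF2}(C_E)$ for all SCCs $C\subseteq P$. The conjunction over all blocks is the condition in Definition 2. ∎

## 3. Deleting Rejected Arguments

Deleting a rejected argument may cause further arguments to become rejected. These can then be deleted in turn. We obtain frameworks with many extensions by running this process on a large framework while protecting a few chosen arguments from deletion.

Throughout this section, $\sigma$ is weakly reference independent.

**Definition 6 (Remainders).** A *remainder* of $AF$ is a set obtained from $AR$ by zero or more steps, each of which deletes an argument that is rejected in the current set.

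The next lemma is an instance of a standard argument from the theory of antimatroids [12].

**Lemma 3 (Intersections of Remainders).** *If $Y$ and $Y'$ are remainders, then $Y\cap Y'$ is a remainder and $Cr(Y\cap Y')\subseteq Cr(Y)\cap Cr(Y')$.*

*Proof.* Let $AR=Y_0\supset\dots\supset Y_k=Y$ and $AR=Y'_0\supset\dots\supset Y'_l=Y'$ be deletion sequences, and put $Z_{i,j}=Y_i\cap Y'_j$. We show by induction on $i+j$ that $Z_{i,j}$ is a remainder with $Cr(Z_{i,j})\subseteq Cr(Y_i)\cap Cr(Y'_j)$. For $i=0$ or $j=0$, this follows from Lemma 1.

Let $i,j\geq1$, and let $x$ be the argument deleted from $Y_{i-1}$. Then $Z_{i,j}=Z_{i-1,j}\setminus\{x\}$, and $x\notin Cr(Z_{i-1,j})$ by induction. Hence $Z_{i,j}$ is a remainder. Lemma 1 gives $Cr(Z_{i,j})\subseteq Cr(Z_{i-1,j})\subseteq Cr(Y'_j)$. The inclusion in $Cr(Y_i)$ follows symmetrically. ∎

Consequently, every $X\subseteq AR$ is included in a least remainder, which we denote by $cl(X)$. Moreover, $Cr$ is monotone on remainders.

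**Lemma 4 (Counting Accepted Arguments).** *Let $AR$ be the disjoint union of $T$ and $B$, and let $r,t\geq1$ be integers. Suppose that each $x\in B$ is assigned a set $D(x)\subseteq B\setminus\{x\}$ such that:*

*(i) if $T\subseteq Y\subseteq AR$ and $x\in Y\cap B$ is rejected in $Y$, then $|D(x)\cap Y|\geq r$;*

*(ii) for every $Z\subseteq B$ with $|Z|\leq2rt$, there is $x\in B\setminus Z$ with $D(x)\cap Z=\emptyset$.*

*Then there is a set $Y$ with $T\subseteq Y\subseteq AR$ in which at least $rt+1$ members of $Y\cap B$ are credulously accepted and at most $t$ are rejected.*

*Proof.*

1. Let $K=cl(T)$ and $Z_0=K\cap B$. By (ii), $B$ is nonempty. By (i), a deletion sequence leading to $K$ cannot delete the last remaining member of $B$. Thus $Z_0\neq\emptyset$. By minimality of $K$, no member of $Z_0$ is rejected in $K$. If $|Z_0|>rt$, we take $Y=K$. From now on, assume $|Z_0|\leq rt$.

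2. For $i=1,\dots,t$, we construct $Z_i\supseteq Z_{i-1}$ with $|Z_i|=|Z_0|+ri$. By (ii), there is $x_i\in B\setminus Z_{i-1}$ with $D(x_i)\cap Z_{i-1}=\emptyset$. Put $K_i=cl(T\cup\{x_i\})$.

   Since $x_i\notin K$, a deletion sequence leading to $K$ deletes $x_i$ from some remainder $Y'\supseteq T\cup\{x_i\}$. We have $K_i\subseteq Y'$, so $x_i$ is also rejected in $K_i$ by Lemma 3. By (i), $K_i$ contains $r$ members of $D(x_i)$. None of them lies in $Z_{i-1}$, and we add them to obtain $Z_i$.

3. Let $X=\{x_1,\dots,x_t\}$ and $Y=cl(T\cup X)$. This set includes $K$ and every $K_i$, and hence $Z_t$. Suppose that $y\in Y\cap B$ is rejected in $Y$. Then $Y\setminus\{y\}$ is a remainder that includes $T$. Minimality of $Y$ gives $y\in X$, so there are at most $t$ such arguments.

4. For such a $y$, the remainder $Y\setminus\{y\}$ includes $K$, and it includes $K_i$ whenever $x_i\neq y$. Every member of $Z_t$ lies in $K$ or in some $K_i\setminus\{x_i\}$. Hence $y\notin Z_t$. It follows that $Z_t\subseteq Cr(Y)$, and $|Z_t|\geq rt+1$. ∎

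In words, each of the $t$ protected arguments keeps $r$ other arguments accepted, and all other rejected members of $B$ disappear.

To obtain condition (ii), we adapt the random tournament argument of Erdős [9], which is the case $r=1$ below. A *line* of the grid $\{1,\dots,q\}^r$ is a set obtained by fixing all coordinates but one. There are $rq^{r-1}$ lines. Each point lies on $r$ lines, which pairwise meet only in that point. Two distinct points are *aligned* if they lie on a common line.

**Lemma 5 (Tournaments on Grids).** *For all integers $r,c\geq1$ and all sufficiently large $q$, there is a tournament on $\{1,\dots,q\}^r$ with the following property. For every set $Z$ of at most $cq^{r-1}$ points, some point outside $Z$ has no aligned attacker in $Z$.*

*Proof.* Orient all pairs independently and uniformly at random, and fix $Z$. There are at most $crq^r$ aligned pairs $(x,z)$ with $z\in Z$. Hence at most $q^r/2$ points are aligned with more than $2cr$ members of $Z$. For $q\geq4c$, at least $q^r/4$ points outside $Z$ are therefore aligned with at most $2cr$ members of $Z$.

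Each of these points has no aligned attacker in $Z$ with probability at least $2^{-2cr}$. These events concern disjoint sets of pairs and are independent. The property thus fails for $Z$ with probability at most $\exp(-2^{-2cr}q^r/4)$. The number of sets $Z$ is at most
$$(q^r+1)^{cq^{r-1}}=\exp\big(O(q^{r-1}\log q)\big).$$
For large $q$, the total probability of failure is less than one. ∎

## 4. Reference Independence and Unattacked Arguments

### 4.1 The Lower Bound

**Proposition 1 (A Majority of the Arguments Must Sometimes Be Accepted).** *For every $t\geq1$ there is a number $g(t)$ with the following property. For every weakly reference independent semantics $\sigma$ that respects unattacked arguments, there is a tournament with at most $g(t)$ arguments, of which at least $t+1$ are credulously accepted and at most $t$ are rejected. Consequently,*
$$N_\sigma(n)\geq\lfloor n/2\rfloor+1\quad\text{for infinitely many }n.$$

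*Proof.* Let $B$ be a tournament given by Lemma 5 for $r=1$ and $c=2t$, and put $g(t)=|B|$. Apply Lemma 4 with $T=\emptyset$ and $r=1$, taking for $D(x)$ the set of attackers of $x$. Condition (i) holds because a rejected argument cannot be unattacked. Condition (ii) holds by the choice of $B$.

The resulting tournament $Y$ has $n\geq t+1$ arguments, and more than half of them are credulously accepted. Each of these forms an extension by itself. Since $t$ is arbitrary, infinitely many values of $n$ occur. ∎

The proof does not say which sizes $n$ occur. However, a semantics that stays a constant factor below $n$ obeys a linear lower bound at all large sizes.

**Corollary 1.** *Let $\sigma$ be as in Proposition 1, and let $\rho<1$. If $N_\sigma(n)\leq\rho n$ for all large $n$, then $N_\sigma(n)>(1-\rho)n$ for all large $n$.*

*Proof.* Take $t=\lfloor(1-\rho)n\rfloor$, and let $k>t$ be the size of the tournament in Proposition 1. For large $n$ we have $k-t\leq\rho k$, so $k\leq n$. Hence $N_\sigma(n)\geq t+1$. ∎

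**Example 1.** The assumption on unattacked arguments cannot be replaced by agreement with grounded semantics on acyclic frameworks. Consider the semantics that first deletes all self-attacking arguments. If the rest is acyclic, it returns the grounded extension of the rest. Otherwise, it takes the lexicographically first vertex set of a shortest cycle. This cycle has no chords, so a fixed rule can partition it into at most three conflict-free sets, which are returned. Deleting rejected arguments does not change the output. This semantics is therefore weakly reference independent, and it has at most three extensions.

### 4.2 A Semantics That Attains the Bound

We first treat semicomplete sets. The selection must contain an attacker of every unselected argument, and it must not acquire new members when unselected arguments are deleted.

**Definition 7 (Pivot and Selection).** Let $R$ be a nonempty semicomplete set. For $a\in R$, let $f(a)$ be the least argument among $a$ and its attackers in $R$. The *pivot* of $R$ is $v=\max_{a\in R}f(a)$. Let $z$ be the least member of $R$ with $f(z)=v$. We define
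$$Sel(R)=\{v,z\}\cup\{f(a)\mid a\in R,\ a>v\},$$
and we put $Sel(\emptyset)=\emptyset$.

**Lemma 6 (Properties of the Selection).** *Let $R$ be a nonempty semicomplete set.*

*(a) $|Sel(R)|\leq\lfloor|R|/2\rfloor+1$.*

*(b) Every member of $R$ other than the pivot has an attacker in $Sel(R)$.*

*(c) If $Sel(R)\subseteq Y\subseteq R$, then $Y$ has the same pivot as $R$, and $Sel(Y)\subseteq Sel(R)$.*

*Proof.* Let $P=\{a\in R\mid a\leq v\}$ and $Q=R\setminus P$. Since $f(a)\leq a$, we have $z=v$ or $z\in Q$.

(a) The set $f(Q)$ is included in $P$ and has at most $|Q|$ members. Thus $|f(Q)|\leq\lfloor|R|/2\rfloor$. If $z\in Q$, then $v\in f(Q)$. So in both cases $Sel(R)=\{z\}\cup f(Q)$.

(b) If $a>v$, then $f(a)\neq a$, so $f(a)$ attacks $a$. If $a<v$, then $a\neq z$, and $a$ does not attack $z$ because $f(z)=v$. Since $R$ is semicomplete, $z$ attacks $a$.

(c) Let $f_Y$ be the corresponding function for $Y$. For $a\in(Q\cap Y)\cup\{z\}$ we have $f(a)\in Y$, and hence $f_Y(a)=f(a)$. For $a\in P\cap Y$ we have $f_Y(a)\leq a\leq v$. Thus the pivot of $Y$ is $v$.

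The least $a\in Y$ with $f_Y(a)=v$ is either $v$ or a member of $Q$. In the second case, $f(a)=v$ and $a\leq z$, so $a=z$. Finally, $f_Y(Q\cap Y)\subseteq f(Q)$. ∎

**Example 2.** Consider the tournament on $\{1,\dots,5\}$ with the attacks
$$(1,2),(1,4),(2,5),(3,1),(3,2),(4,2),(4,3),(4,5),(5,1),(5,3).$$
Here $v=z=3$, $f(4)=1$, and $f(5)=2$, so the selection is $\{1,2,3\}$. After deleting $5$, it is $\{1,3\}$. After also deleting $4$, it consists of the now unattacked argument $3$. Each of the two rejected arguments costs one additional selected argument, as in Lemma 4.

Two simple operations extend this rule to general frameworks without self-attacks.

- The *pairing* $M(X)$ of a set $X$ consists of the pairs obtained by repeatedly removing the lexicographically first conflict-free pair from $X$. The unpaired arguments form a semicomplete set. If $Y\subseteq X$ contains all paired arguments, then $M(Y)=M(X)$.
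- The *greedy completion* of a conflict-free set scans the arguments in increasing order and adds each one that causes no conflict. The result is a naive set. It does not change when arguments outside it are deleted.

We call the sets from which greedy completion starts *seeds*.

**Proposition 2 (The Bound Is Exact).** *There is a naive-based, weakly reference independent semantics $\sigma_1$ that respects unattacked arguments and satisfies $N_{\sigma_1}(n)\leq\lfloor n/2\rfloor+1$ for all $n$. Its extensions can be listed in polynomial time.*

*Proof.* Delete all self-attacking arguments, which does not change the naive sets. Let $M$ be the pairing of the remaining arguments, and let $R$ be the set of unpaired ones. The seeds are the pairs in $M$ and the singletons from $Sel(R)$. If $R$ is empty, we use the empty seed in place of the singletons. The extensions are the greedy completions of the seeds.

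By Lemma 6(a), there are at most $|M|+\lfloor|R|/2\rfloor+1\leq\lfloor n/2\rfloor+1$ seeds. By Lemma 6(b), an unattacked argument is either paired or the pivot of $R$, so it belongs to a seed.

Let $Cr(AR)\subseteq Y\subseteq AR$. In $Y$, the pairing is again $M$. The unpaired set is $R\cap Y$, which includes $Sel(R)$ and is empty only if $R$ is. By Lemma 6(c), every seed for $Y$ is a seed for $AR$. Its completion in $AR$ is included in $Y$ and is therefore also its completion in $Y$. Thus $\sigma_1(Y)\subseteq\sigma_1(AR)$, and Lemma 1 applies. All steps take polynomial time. ∎

### 4.3 Keeping the Grounded Extension

The semantics $\sigma_1$ only guarantees that an unattacked argument belongs to some extension. The usual, stronger requirement changes the bound by at most an additive constant.

**Proposition 3 (Including the Grounded Extension).** *There is a naive-based, weakly reference independent semantics $\sigma_2$ whose extensions all include the grounded extension and which satisfies $N_{\sigma_2}(n)\leq\lfloor n/2\rfloor+4$ for all $n$.*

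*Proof.* We use the following fact, which follows by induction on the stages of the iteration of defense.

(†) If $Y$ includes the grounded extension $G$ of a framework, then the grounded extension of the restriction to $Y$ includes $G$.

We first delete all self-attacking arguments. By (†), this can only enlarge the grounded extension. It therefore suffices to treat frameworks without self-attacks.

1. *Reduction.* Let $G$ be the grounded extension and $H=AR\setminus(G\cup G^+)$. There are no attacks between $G$ and $H$. Every $a\in H$ has an attacker in $H$, since otherwise $G$ would defend it. Let $p(a)$ be the least such attacker. We specify seeds in $H$. The extensions are the unions of $G$ with the greedy completions of these seeds in $H$, and they are naive sets.

2. *Seeds.* Let $I$ be the lexicographically first conflict-free subset of $H$ of maximum cardinality, which is empty if $H$ is. Let $M=M(H\setminus I)$, and let $W$ consist of $I$ and the paired arguments. Then $H\setminus W$ is semicomplete.

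   Let $J$ be the set of members of $W$ that have no attacker in $W$. It is conflict-free, so $|J|\leq|I|$. Put $A=p(J)\subseteq H\setminus W$ and $R=H\setminus(W\cup A)$.

   Let $J'$ consist of the members of $A$ that have no attacker in $A$, together with the pivot of $R$ if $R\neq\emptyset$. Since $A$ is semicomplete, $|J'|\leq2$. The seeds are $I$, the pairs in $M$, and the singletons from $A\cup Sel(R)\cup p(J')$.

3. *Counting.* We have
$$n\geq|I|+2|M|+|A|+|R|\geq2|M|+2|A|+|R|.$$
The number of seeds is at most $1+|M|+|A|+(\lfloor|R|/2\rfloor+1)+2\leq\lfloor n/2\rfloor+4$.

4. *The grounded extension is preserved.* Let $Z\subseteq H$ be the union of the seeds. By construction and Lemma 6(b), every member of $H$ has an attacker in $Z$. Let $Cr(AR)\subseteq Y\subseteq AR$, so that $G\cup Z\subseteq Y$. In $Y$, the set $G$ defends no member of $H$, because it attacks no member of $Z$. It defends no member of $G^+$, because it is conflict-free. Together with (†), this shows that $G$ is the grounded extension of $AF{\downarrow}_Y$.

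5. *No new extensions arise.* The seeds for $Y$ are therefore computed in $H\cap Y$. Since $Z\subseteq Y$, the computation yields the same $I$, $M$, $J$, and $A$. The set $R$ is replaced by $R\cap Y\supseteq Sel(R)$. By Lemma 6(c), $Sel(R\cap Y)\subseteq Sel(R)$ and $J'$ is unchanged. So is $p(J')$. Every seed for $Y$ is thus a seed for $AR$, with the same completion. Lemma 1 applies. ∎

This construction uses a maximum conflict-free set, and we make no claim about its efficiency.

## 5. Reference Independence, Directionality, and CF2 Semantics

CF2 semantics is both directional and weakly reference independent [10]. We now ask how far it can be refined while retaining these two principles.

### 5.1 The Lower Bound

In Proposition 1, a rejected argument keeps one attacker accepted. In a directional refinement of CF2, it must be rejected under every choice made upstream. We use this to make it keep $r$ attackers accepted.

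**Lemma 7 (Frameworks with Almost One Extension per Argument).** *For every integer $r\geq2$ there is a number $h(r)$ with the following property. For every directional, weakly reference independent refinement $\sigma$ of CF2, some framework with $k$ arguments, where $1\leq k\leq h(r)$, has at least $1+\frac{r}{r+2}k$ extensions.*

*Proof.*

1. *The upstream part.* Put $c=2^{r+1}r^2$, and choose $q_0\geq2$ such that Lemma 5 holds for $r$, $c$, and all $q\geq q_0$. Proposition 1, applied with the parameter $rq_0^{r-1}$, gives a tournament $T$ with $s>rq_0^{r-1}$ credulously accepted arguments and $|T|<2s$. Its size is bounded in terms of $r$ alone.

   Let $q$ be the largest integer with $rq^{r-1}\leq s$, and put $t=2s$. Then $q\geq q_0$ and $s<r(2q)^{r-1}$. Hence $2rt\leq cq^{r-1}$.

2. *The downstream part.* Let $B$ be a copy, disjoint from $T$, of the tournament on $\{1,\dots,q\}^r$ given by Lemma 5. Assign to the lines $\ell$ distinct arguments $a_\ell$ with $\{a_\ell\}\in\sigma(T)$. Let $a_\ell$ attack every member of $B\setminus\ell$. There are no other attacks between $T$ and $B$. The size of this framework is again bounded in terms of $r$ alone.

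   Let $D(x)$ be the set of aligned attackers of $x$ in $B$. Condition (ii) of Lemma 4 holds by the choice of $B$.

3. *Condition (i).* Let $T\subseteq Y$, let $x\in Y\cap B$ be rejected in $Y$, and let $\ell$ be a line through $x$. The set $T$ is unattacked, so directionality gives $E\in\sigma(Y)$ with $E\cap T=\{a_\ell\}$. By Lemma 2, $E\setminus T$ is a CF2 extension of $Y\cap\ell$. Since $x\notin E$, the argument $x$ has an attacker in $Y\cap\ell$. The $r$ lines through $x$ thus give $r$ distinct members of $D(x)\cap Y$.

4. *Counting.* Take the set $Y$ given by Lemma 4. Put $k=|Y|$ and $m=|Cr(Y)\cap B|\geq rt+1$. Since $B$ is a tournament, $|\sigma(Y)|\geq m$. Since $|T|\leq t-1$,
$$k\leq(t-1)+t+m\leq\Big(1+\frac2r\Big)(m-1).$$
This gives the claimed bound. ∎

Directionality also lets us combine such frameworks, which yields a bound for every $n$.

**Proposition 4 (Lower Bounds under Directionality).** *Let $\sigma$ be directional and weakly reference independent.*

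*(a) If $\sigma$ is a refinement of CF2, then $N_\sigma(n)\geq n-o(n)$.*

*(b) If $\sigma$ is naive-based, then $N_\sigma(n)\geq n/2-o(n)$.*

*The error terms do not depend on $\sigma$.*

*Proof.* In both cases, $\sigma$ is naive-based.

1. Fix $AF=(AR,Attacks)$ and $E\in\sigma(AF)$. For a framework $AF'$ whose arguments lie outside $AR$, let $AF*AF'$ be the union of the two frameworks, with additional attacks from every member of $AR\setminus E$ to every argument of $AF'$. Define
$$\sigma'(AF')=\{E'\setminus AR\mid E'\in\sigma(AF*AF'),\ E'\cap AR=E\}.$$
By directionality, the extensions of $AF*AF'$ intersect $AR$ in exactly the members of $\sigma(AF)$. In particular, $\sigma'(AF')$ is nonempty. Every member of $\sigma(AF)$ other than $E$ is a naive set and so contains an argument outside $E$. It therefore attacks all arguments of $AF'$. Hence
$$|\sigma(AF*AF')|=|\sigma(AF)|-1+|\sigma'(AF')|.\tag{1}$$

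2. The function $\sigma'$ is a semantics on the countably infinite universe of arguments outside $AR$. We check that it inherits the assumptions on $\sigma$. Note that the restriction of $AF*AF'$ to $AR\cup Y$ is $AF*(AF'{\downarrow}_Y)$.

   - If $Y$ includes all $\sigma'$-extensions of $AF'$, then $AR\cup Y$ includes all $\sigma$-extensions of $AF*AF'$. By Lemma 1, $\sigma'$ is weakly reference independent.
   - If $U$ is unattacked in $AF'$, then $AR\cup U$ is unattacked in $AF*AF'$. Thus $\sigma'$ is directional.
   - There are no attacks between $E$ and $AF'$. Thus $\sigma'$ is naive-based, and in case (a) it refines CF2 by Lemma 2.

3. In case (a), apply Lemma 7 to $\sigma'$. By (1), any framework can be enlarged by $k$ arguments, for some $1\leq k\leq h(r)$, so that it gains at least $\frac r{r+2}k$ extensions. Start with the empty framework and repeat while the size is at most $n-h(r)$. This gives
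$$N_\sigma(n)\geq\frac r{r+2}\,\big(n-h(r)\big).$$
Since $r$ is arbitrary, (a) follows.

4. In case (b), apply Proposition 1 to $\sigma'$ instead. Each step adds $k$ arguments, with $t<k\leq g(t)$, and gains at least $(k-1)/2\geq\frac12(1-\frac1t)k$ extensions. Hence $N_\sigma(n)\geq\frac12(1-\frac1t)(n-g(t))$ for every $t$. ∎

### 5.2 A Refinement of CF2 with at Most $n$ Extensions

We first describe how a priority order determines one CF2 extension.

**Definition 8 (Runs).** Let $AF$ have no self-attacks, and let $\prec$ be a linear order on $AR$. A *run* starts with $R=AR$ and repeats the following steps until $R$ is empty.

1. Choose an SCC $C$ of $AF{\downarrow}_R$ that is unattacked in $AF{\downarrow}_R$. Its members are *examined*.
2. Scan $C$ in the order $\prec$, greedily building a naive set $E_C$ of $AF{\downarrow}_C$. Its members are *accepted*.
3. Remove $C\cup E_C^+$ from $R$.

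**Lemma 8 (Properties of Runs).**

*(a) The sets of examined and accepted arguments depend only on $AF$ and $\prec$.*

*(b) The accepted arguments form a CF2 extension.*

*(c) If $U$ is unattacked, its examined and accepted members are the same as in a run on $AF{\downarrow}_U$ with the restricted order.*

*(d) If $Y$ contains all examined arguments, a run on $AF{\downarrow}_Y$ with the restricted order examines and accepts the same arguments as a run on $AF$.*

*Proof.* (a) Two distinct unattacked SCCs do not attack each other. Either can be processed directly after the other, and both orders have the same effect. The claim follows by induction on $|R|$.

(b) Apply Lemma 2 to the first component and use induction.

(c) An unattacked SCC of $AF{\downarrow}_{R\cap U}$ is also one of $AF{\downarrow}_R$. A run on $AF$ can therefore begin with the choices of a run on $AF{\downarrow}_U$, after which no member of $U$ remains.

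(d) Every chosen component is included in $Y$ and is still an unattacked SCC when $R$ is replaced by $R\cap Y$. The same choices can therefore be made. ∎

By (b) and (c), the run for the order $<$ defines a directional refinement of CF2 with exactly one extension. This extension includes the grounded extension, as all CF2 extensions do [2]. Thus none of our lower bounds holds without reference independence.

To obtain reference independence, we add one run for every argument that is ever examined.

**Proposition 5 (A Linear Refinement of CF2).** *There is a directional, weakly reference independent refinement $\sigma_3$ of CF2 with $N_{\sigma_3}(n)\leq n$ for all $n\geq1$. Its extensions can be listed in polynomial time.*

*Proof.* Until the last step, we assume that there are no self-attacks.

1. *Construction.* For a word $w=a_1\dots a_k$ of distinct arguments, let $\prec_w$ be the order that starts with $a_k,\dots,a_1$ and continues with the other arguments in increasing order. Let $Ex(w)$ and $Acc(w)$ be the examined and accepted sets for $\prec_w$.

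   Order the words by length, and words of equal length lexicographically. We define *selected* words recursively. The empty word $\varepsilon$ is selected. A word $wa$ is selected iff $w$ is the first selected word with $a\in Ex(w)$. Such an $a$ cannot occur in $w$, since it would then have been examined for a proper prefix of $w$. Put
$$\sigma_3(AF)=\{Acc(w)\mid w\text{ is selected}\}.$$
By Lemma 8(b), these sets are CF2 extensions.

2. *Counting.* Each argument is the last letter of at most one selected word. There are thus at most $n+1$ selected words, and breadth-first search finds them in polynomial time. If $n\geq1$, let $a$ be the least member of some unattacked SCC. The one-letter word $a$ is selected. Processing that SCC first shows that $Acc(a)=Acc(\varepsilon)$. Hence there are at most $n$ extensions.

3. *Examined arguments are credulously accepted.* Let $wa$ be selected. Follow a run for $\prec_w$ until it chooses the component that contains $a$. The orders $\prec_w$ and $\prec_{wa}$ agree on all earlier components, so a run for $\prec_{wa}$ can make the same choices. It then scans $a$ first, so $a\in Acc(wa)$. Consequently, $Ex(w)\subseteq Cr(AR)$ for every selected word $w$.

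4. *Reference independence.* Let $Cr(AR)\subseteq Y\subseteq AR$. By step 3 and Lemma 8(d), every selected word has all its letters in $Y$, and it has the same examined and accepted sets in $AF{\downarrow}_Y$ as in $AF$. By induction along the order of words, both frameworks have the same selected words. Hence $\sigma_3(Y)=\sigma_3(AR)$.

5. *Directionality.* Let $U$ be unattacked. No selected word has the form $wba$ with $b\notin U$ and $a\in U$. Indeed, $\prec_{wb}$ and $\prec_w$ agree on $U$, so Lemma 8(c) would give $a\in Ex(w)$, although $w$ is selected and precedes $wb$.

   The letters of a selected word $w$ that lie in $U$ therefore form a prefix $w_U$, which is itself selected. By Lemma 8(c), $Ex(w)\cap U$ and $Acc(w)\cap U$ are the examined and accepted sets of $w_U$ in $AF{\downarrow}_U$. In particular, the first selected word that examines a given member of $U$ has all its letters in $U$.

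   By induction along the order of words, the selected words of $AF{\downarrow}_U$ are exactly the selected words of $AF$ with all letters in $U$. Thus $\sigma_3(U)=\{E\cap U\mid E\in\sigma_3(AR)\}$.

6. *Self-attacks.* In a general framework, delete the set $L$ of self-attacking arguments and apply the construction to the rest. Step 4 applies to $Y\setminus L$, and step 5 applies to $U\setminus L$. CF2 semantics is weakly reference independent [10] and rejects all members of $L$. Lemma 1 therefore gives $\sigma_{CF2}(AR\setminus L)\subseteq\sigma_{CF2}(AR)$, so $\sigma_3$ is a refinement of CF2. ∎

## 6. Related Work: Extension Counts and Tournament Solutions

The closest work is that of Kampik and Nieves [10], from which we take the principle, its validity for CF2 semantics, and the aim of a unique extension. Kampik, Nieves, and Gabbay [11] use weakly reference independent semantics to select extensions in sequential argumentation. Our results bound the number of candidates that such a semantics must offer.

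Worst-case numbers of extensions are known for particular semantics, for example for stable semantics [5] and complete semantics [15]. In contrast, Propositions 1 and 4 apply to all semantics that satisfy the stated principles. We are not aware of an earlier linear lower bound under weak reference independence that allows tie-breaking.

On tournaments, the condition in Lemma 1 corresponds to the *Aizerman property* of choice theory: $S(X)\subseteq Y\subseteq X$ implies $S(Y)\subseteq S(X)$ (see [7]). An unattacked argument corresponds to a Condorcet winner. Closure systems such as that of Section 3 are familiar in this setting, notably from Koshevoy's treatment of path independent choice [13]. Our bounds have the following consequence.

**Corollary 2 (Choice from Tournaments).** *Consider choice functions on the finite tournaments over a countably infinite set of alternatives, not necessarily invariant under renaming. Every such function that has the Aizerman property and always includes a Condorcet winner, if one exists, selects a strict majority of the alternatives in arbitrarily large tournaments. There is one that selects a Condorcet winner alone whenever one exists and never selects more than $\lfloor n/2\rfloor+1$ of $n$ alternatives.*

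*Proof.* The proof of Proposition 1 only evaluates the semantics on restrictions of a tournament. It therefore applies with the chosen alternatives as singleton extensions.

For the construction, let $S(R)$ consist of the Condorcet winner if there is one, and let $S(R)=Sel(R)$ otherwise. By Lemma 6(b), $S(R)\subseteq Sel(R)$ in both cases. Let $S(R)\subseteq Y\subseteq R$. If $R$ has a Condorcet winner, then $S(Y)=S(R)$. Otherwise, Lemma 6(c) gives $S(Y)\subseteq Sel(Y)\subseteq Sel(R)=S(R)$. ∎

Brandt, Brill, Seedig, and Suksompong [7] prove that every *stable* tournament solution selects at least $n/2$ alternatives on average. Brandt [6] shows that the bipartisan set is the only stable solution that attains this value at every order. Both works assume invariance under renaming, and the Aizerman property is just one of the four inclusions that make up stability. The average bound already fails when stability is weakened to invariance under deletion of unchosen alternatives [6, Remark 2]. Corollary 2 shows that a threshold of one half survives in the worst case under the Aizerman property and the Condorcet condition alone. It makes no claim about averages.

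## 7. Conclusion and Future Work

The exponential number of extensions in the positive results of [10] can be reduced to a linear number by breaking ties. It cannot be made sublinear as long as unattacked arguments are respected. Under that requirement, the bound $\lfloor n/2\rfloor+1$ is attainable, and $\lfloor n/2\rfloor$ is exceeded infinitely often. For directional refinements of CF2, the optimum is $n-o(n)$. Two questions remain open.

- **Every size without directionality.** Proposition 1 gives its bound for infinitely many $n$, and Corollary 1 needs an additional upper bound on $N_\sigma$. We do not know whether a weakly reference independent semantics that respects unattacked arguments can have $\liminf N_\sigma(n)/n=0$.
- **Directional naive-based semantics.** By Propositions 4(b) and 5, the optimal leading constant for weakly reference independent semantics in this class lies between $1/2$ and $1$. Its value is not determined here.

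## References

[1] P. Baroni and M. Giacomin. On principle-based evaluation of extension-based argumentation semantics. *Artificial Intelligence* 171, 2007.

[2] P. Baroni, M. Giacomin, and G. Guida. SCC-recursiveness: a general schema for argumentation semantics. *Artificial Intelligence* 168, 2005.

[3] R. Baumann. Splitting an argumentation framework. In *Proceedings of LPNMR*, 2011.

[4] R. Baumann and G. Brewka. Expanding argumentation frameworks: enforcing and monotonicity results. In *Proceedings of COMMA*, 2010.

[5] R. Baumann and H. Strass. On the maximal and average numbers of stable extensions. In *Proceedings of TAFA*, 2013.

[6] F. Brandt. The bipartisan set is the most discriminating stable tournament solution. arXiv:2612.25125, 2026.

[7] F. Brandt, M. Brill, H. G. Seedig, and W. Suksompong. On the structure of stable tournament solutions. *Economic Theory* 65, 2018. arXiv:2004.01651.

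[8] P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77, 1995.

[9] P. Erdős. On a problem in graph theory. *The Mathematical Gazette* 47, 1963.

[10] T. Kampik and J. C. Nieves. Abstract argumentation and the rational man. *Journal of Logic and Computation* 31, 2021. arXiv:1911.13024.

[11] T. Kampik, J. C. Nieves, and D. Gabbay. Ensuring reference independence and cautious monotony in abstract argumentation. *International Journal of Approximate Reasoning* 140, 173–210, 2022.

[12] B. Korte, L. Lovász, and R. Schrader. *Greedoids*. Springer, 1991.

[13] G. A. Koshevoy. Choice functions and abstract convex geometries. *Mathematical Social Sciences* 38, 1999.

[14] B. Liao, L. Jin, and R. C. Koons. Dynamics of argumentation systems: a division-based method. *Artificial Intelligence* 175, 2011.

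[15] M. Ulbricht. On the maximal number of complete extensions in abstract argumentation frameworks. In *Proceedings of KR*, 2021.
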